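# When Does Extra Rank Help LoRA? A Sharp Threshold in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) requires a choice of rank. If the task shift has rank $k$, one expects further directions to fit only noise, so that rank $k$ beats every larger rank and full fine-tuning (FFT). We determine when this is true in high-dimensional linear regression with isotropic noise and many samples. The risk increases beyond the true rank for every shift if $k$ is below

$$\min_{0\le\alpha\le1}\ \frac{(1-\alpha)d_x+\alpha d_y}{\big(1+2\alpha(1-\alpha)\big)^2},$$

where $d_x,d_y$ are the input and output dimensions. Above this threshold, we construct shifts for which a larger rank is strictly better. For a $d\times d$ layer the threshold is $4d/9$, and above it the optimal rank can exceed the true rank. We also show that LoRA with the true rank can lose to FFT if and only if the aspect ratio of the layer is below $5$.

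## 1 Introduction

LoRA [1] adapts a pre-trained model by training a low-rank update in place of a full weight matrix. It was introduced to save memory, but the rank constraint also changes how the model generalizes.

Zindari, Mulayoff and Stich [2] studied this effect in multivariate linear regression. Suppose the noise is isotropic with variance $\sigma^2$, the sample size satisfies $n\gg d_x$, and the LoRA rank $r$ is at least the rank of the shift. They bound the excess risk of LoRA by a constant times $\sigma^2r\max\{d_x,d_y\}/n$, against $\sigma^2d_xd_y/n$ for FFT. They conclude that low-rank shifts favor LoRA, and they observe in simulations that exceeding the true rank increases the risk.

It is not clear how far these conclusions extend. With the constant obtained in its proof, the bound certifies an advantage only for $r<\min\{d_x,d_y\}/160$. An upper bound also cannot compare two LoRA ranks. One might expect the restriction to be an artifact, since a correct constraint seems unable to hurt.

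In this work, we show that a restriction is necessary and find the exact one for monotonicity in the rank. Sec. 2 describes the model. Sec. 3 presents the threshold, the matching examples, and the comparison with FFT. The proofs are in the appendix.

## 2 Problem setting and preliminaries

We observe $n$ independent pairs

$$y_i=(A_0+\Delta^\star)x_i+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_{d_y}),$$

where $\Sigma\succ0$, $\sigma>0$, and the noise is independent of the features. The pre-trained model $A_0$ is known and the shift $\Delta^\star\in\mathbb R^{d_y\times d_x}$ is unknown. The samples form the columns of $X$ and $Y$.

### 2.1 LoRA and full fine-tuning

As in [2], the LoRA update $\widehat\Delta_r$ is the minimum-norm minimizer of $\|(A_0+\Delta)X-Y\|_F^2$ subject to $\operatorname{rank}\Delta\le r$. FFT is the same estimator without the constraint. We write $\operatorname{trunc}_r$ for the rank-$r$ truncated SVD.

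### 2.2 Expected excess risk

The expected excess risk at rank $r$ is

$$\mathcal E_r=\mathbb E\big\|(\widehat\Delta_r-\Delta^\star)\Sigma^{1/2}\big\|_F^2 .$$

Let $d=\min\{d_x,d_y\}$. For $n>d_x+1$ we have $\mathcal E_{\rm FFT}=\mathcal E_d=\sigma^2d_xd_y/(n-d_x-1)$. Unless stated otherwise, $\operatorname{rank}\Delta^\star\le k$ and we work in the limit

$$d\to\infty,\qquad \frac{\max\{d_x,d_y\}}d\to\beta\in[1,\infty),\qquad \frac kd\to\kappa\in[0,1),\qquad \frac n{d_x}\to\infty .$$

The *signal strengths* $\theta_1\ge\dots\ge\theta_k$ are the leading singular values of $\sqrt{n/d}\,\Delta^\star\Sigma^{1/2}/\sigma$. A shift is *flat* if they are equal and positive.

## 3 Excess risk analysis

### 3.1 Overdetermined regime

Define the critical rank fraction

$$\kappa_c(\beta)=\min_{0\le\alpha\le1}\frac{1-\alpha+\alpha\beta}{\big(1+2\alpha(1-\alpha)\big)^2}.\tag{1}$$

The denominator is at most $1+4\alpha$, so $\kappa_c=1$ for $\beta\ge5$. For $\beta<5$, the derivative at $\alpha=0$ is negative, so $\kappa_c<1$. Solving the quadratic stationarity equation then gives

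$$\kappa_c(\beta)=\frac{(2+2\beta+Q)^2}{24(1+\beta+Q)},\qquad Q=\sqrt{(5-\beta)(5\beta-1)}.$$

| Aspect ratio $\beta$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\kappa_c(\beta)$ | $4/9$ | 0.637 | 0.792 | 0.918 | 1 |

Below this threshold, extra rank always hurts (see proof in App. II).

**Theorem 1 (Below the threshold).** *Suppose $\kappa<\kappa_c(\beta)$. Let $k\le r<r'\le d$ with $r/d\to\rho$ and $r'/d\to\rho'>\rho$. There is $c>0$ such that, for all large $d$, all $\Sigma,\sigma$, and every shift of rank at most $k$,*

$$\mathcal E_{r'}\ge\mathcal E_r+c\,\mathcal E_{\rm FFT}.$$

The theorem makes no assumption on the signal strengths. They may be arbitrarily large, or too small to be distinguished from noise. Taking $r'=d$ shows that every rank fraction in $[\kappa,1)$ beats FFT. The threshold cannot be improved for any aspect ratio (see proof in App. IV).

**Theorem 2 (Above the threshold).** *Suppose $\kappa>\kappa_c(\beta)$. There is $c>0$ such that, for all large $d$ and all $\Sigma,\sigma$, some flat shift of rank $k$ and some $r\ge k+cd$ satisfy*

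$$\mathcal E_r\le\mathcal E_k-c\,\mathcal E_{\rm FFT}.$$

*If $\beta=1$, the shift can be chosen so that every minimizer of $r\mapsto\mathcal E_r$ is at least $k+cd$.*

The reason is that each signal direction leaks a little into the empirical singular directions beyond the $k$-th. For bounded $k$, the leakage is negligible. Above the threshold, the accumulated signal in such a direction can outweigh its noise.

To compare the true rank with FFT, we compute its risk exactly when signal and noise separate. Suppose that the strengths lie in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$ and that $d^{-1}\sum_{i\le k}\delta_{\theta_i}\to\nu$. We call the shift *separated* if some $w\in(0,\theta_{\min}^2)$ satisfies, with $p=w/(\theta^2-w)$,

$$w-\int p(1+p)\,d\nu>\sqrt{\Big(1-\kappa+\int p^2d\nu\Big)\Big(\beta-\kappa+\int p^2d\nu\Big)}.\tag{2}$$

This condition produces a gap in the limiting spectrum at rank $k$ (see App. III, which also proves the next result).

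**Proposition 1 (Exact risk at the true rank).** *For a separated shift,*

$$\frac{\mathcal E_k}{\mathcal E_{\rm FFT}}\longrightarrow1-\frac{(1-\kappa)(\beta-\kappa)}{\beta}\Big(1-3\int\theta^{-2}d\nu\Big).$$

Thus, for separated shifts, the winner depends only on whether $\int\theta^{-2}d\nu$ exceeds $1/3$. Together with Theorem 1, this identifies the layer shapes for which a correct rank constraint is always beneficial.

**Corollary 1 (LoRA vs. FFT).**

1. *If $\beta\ge5$, then $\limsup\mathcal E_k/\mathcal E_{\rm FFT}<1$ for every $\kappa<1$, uniformly over shifts of rank at most $k$.*
2. *If $\beta<5$, then for every $\kappa$ sufficiently close to $1$ there are flat shifts of rank $k$ with $\lim\mathcal E_k/\mathcal E_{\rm FFT}>1$. For $\beta=1$, any $\kappa>40/49$ suffices.*

### 3.2 Underdetermined regime

For isotropic features, the guarantee carries over with the sample size in place of the input dimension (see proof in App. II).

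**Proposition 2.** *Let $\Sigma=I$ and $d_x/n\to\infty$, and define $d,\beta,\kappa$ using $(n,d_y)$ in place of $(d_x,d_y)$. Then Theorem 1 holds with $c\,\mathcal E_{\rm FFT}$ replaced by $c\,\sigma^2nd_y/d_x$.*

## 4 Related work

The closest work is [2], whose model and estimators we use. Bunea, She and Wegkamp [3] and Giraud [4] prove oracle inequalities for rank selection in reduced-rank regression. For LoRA, [5] gives upper and lower bounds of order $rd/n$, up to a logarithm. Bounds that lose a constant factor cannot order the risks of two comparable ranks. On the empirical side, Ma [6] studies non-monotone dependence on the LoRA rank in neural networks.

Our problem reduces to denoising by truncated SVD. For a fixed signal rank, its risk was computed by Perry [7], Shabalin and Nobel [8], and Gavish and Donoho [9]. In that limit, the optimal rank never exceeds the true rank. Theorems 1 and 2 determine how far the underlying monotonicity extends, and Proposition 1 extends the fixed-rank risk formula to proportional rank. Donoho and Gavish [10] find the worst-case risk at proportional rank for soft thresholding, where the least favorable signal is infinitely strong. Our extremal signals have finite strength.

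At proportional rank, the limiting spectrum is due to Dozier and Silverstein [11, 12]. The signal content of an empirical singular direction is known from work on rotationally invariant denoising [13, 14]. Lemma 4 rederives the form we need from the divergence formula of [15]. These results describe one signal spectrum at a time. Our main new step is Lemma 6, a sharp inequality over all signal spectra of a given rank.

## 5 Conclusion

We found the exact rank fraction below which exceeding the true rank increases LoRA's risk for every shift. It rises from $4/9$ for square layers to $1$ at aspect ratio $5$. The conclusions of [2] therefore hold far beyond the range certified by their bound, but they fail for some shifts of high rank.

**Limitations and future work.** The results are asymptotic, assume isotropic noise, and exclude $n\asymp d_x$. They do not compare ranks that differ by $o(d)$. The reversals we construct are a fixed but small fraction of the risk. For example, the construction for Corollary 1 gives about $0.2\%$ at $\beta=1$, $\kappa=0.9$. For $\beta<5$, we do not locate the rank fraction at which true-rank LoRA first loses to FFT itself. For square layers, it lies between $4/9$ and $40/49$. We do not claim that Proposition 2 is sharp.

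# Appendix

Throughout, $m=1-\kappa$, $\ell=\beta-\kappa$, and $\mathbb C^+$ is the open upper half-plane.

## I Useful lemmas

### I.1 Reduction to denoising

Let $G$ have independent $\mathcal N(0,1/d)$ entries, and define

$$\mathcal D_r(M)=d^{-1}\,\mathbb E_G\|\operatorname{trunc}_r(M+G)-M\|_F^2 .$$

**Lemma 1.** *There is a matrix $M=M(X)$ of rank at most $k$, with singular values $\theta_i(1+o_{\mathbb P}(1))$ uniformly in $i$, such that*

$$\beta\,\mathcal E_r/\mathcal E_{\rm FFT}=\mathbb E\,\mathcal D_r(M)+o(1).$$

*The error is uniform over shifts and over $r\ge k$. If $\theta_1$ is bounded, it is uniform over all $r$.*

*Proof.* Write $\Sigma^{-1/2}X=SO$, where $S\succ0$ and $O$ has orthonormal rows. Put $M=\Delta^\star\Sigma^{1/2}S/(\sigma\sqrt d)$. Then $(Y-A_0X)O^\top=\sigma\sqrt d\,(M+G)$, with $G$ independent of $X$. By the Eckart–Young theorem,

$$(\widehat\Delta_r-\Delta^\star)\Sigma^{1/2}=\sigma\sqrt d\,\big(\operatorname{trunc}_r(M+G)-M\big)S^{-1}.$$

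Since $n/d_x\to\infty$, standard Gaussian singular value bounds show that $S^2/n$ and its inverse converge to $I$ in operator norm, in every $L^q$. Finally, $\|\operatorname{trunc}_r(M+G)-M\|_F$ is at most $2\|G\|_F$ for $r\ge k$, and at most $2\|M\|_F+\|G\|_F$ in general. ∎

### I.2 The limiting spectrum

Consider deterministic matrices $M$ of rank at most $k$, transposed if necessary to have $d$ rows. In this appendix, $\theta_1,\dots,\theta_k$ denote their leading singular values. Along a subsequence, $d^{-1}\sum_{i\le k}\delta_{\theta_i}$ converges vaguely on $[0,\infty)$ to a measure $\nu$ of mass $\kappa'\le\kappa$. Write the SVD as $M+G=\sum_js_ju_jv_j^\top$.

**Lemma 2.** *The measures $d^{-1}\sum_j\delta_{s_j}$ converge vaguely, in probability, to a measure $\mu$ of mass $m+\kappa'$. For $z\in\mathbb C^+$, define*

$$g_1=\int\frac{z\,d\mu(s)}{z^2-s^2},\quad g_2=g_1+\frac{\beta-1}z,\quad w_1=z-g_2,\quad w_2=z-g_1,\quad w=w_1w_2 .$$

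*Then $w_1,w_2\in\mathbb C^+$ and*

$$z-w_2=\frac m{w_1}+\int\frac{w_2\,d\nu}{w-\theta^2},\qquad z-w_1=\frac\ell{w_2}+\int\frac{w_1\,d\nu}{w-\theta^2}.\tag{3}$$

*For compactly supported $\nu$, this is the only solution in $(\mathbb C^+)^2$. Moreover, $|g_1|\le1$, the function $g_1$ extends continuously to $(0,\infty)$, and $\mu$ has density $-\frac2\pi\operatorname{Im}g_1$.*

*Proof.* When $\kappa'=\kappa$, the convergence and (3) are the main theorem of [11], written for singular values. The continuous extension is proved in [12], and the uniqueness statement in [16].

If mass escapes to infinity, cap the singular values of $M$ at $b$. Let $R_0,R$ be the resolvents at $z$ of the symmetric dilations of $M,M+G$, and let $R_0^b,R^b$ be their capped versions. With $\widetilde G$ the dilation of $G$,

$$R-R^b=(I+R\widetilde G)(R_0-R_0^b)(I+\widetilde GR^b),\qquad\|R_0-R_0^b\|=O_z(1/b).$$

Letting $d\to\infty$ and then $b\to\infty$ gives (3), since its integrands vanish as $\theta\to\infty$. This is the equation of [11] for dimensions $(m+\kappa')d$ and $(\ell+\kappa')d$. It determines $\mu$, so the cited results again apply.

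Finally, $g_1=\int\zeta^{-1}d(m\delta_0+\nu)$, where $\zeta=w_1-\theta^2/w_2$ satisfies $\operatorname{Im}\zeta\ge\operatorname{Im}w_1\ge-\operatorname{Im}g_1$. Cauchy–Schwarz gives $|g_1|^2\le-\operatorname{Im}g_1/\operatorname{Im}w_1\le1$. In particular, $\mu$ has no atom at zero. ∎

We will also use (3) in the form

$$zw_1=y+m,\qquad zw_2=y+\ell,\qquad z^2=\frac{(y+m)(y+\ell)}w,\qquad y(w)=w-\int\frac{w\,d\nu}{\theta^2-w}.\tag{4}$$

Call $x>0$ a *bulk point* if the density of $\mu$ is positive there. At $z=x$, set

$$P(\theta)=\frac{|w|}{|\theta^2-w|},\quad a=\int\frac{\theta^2\,d\nu}{|\theta^2-w|^2},\quad\tilde m=m+\int P^2d\nu,\quad\tilde\ell=\ell+\int P^2d\nu .$$

**Lemma 3.** *At a bulk point, $\operatorname{Im}w_1=\operatorname{Im}w_2>0$, $a<1$, $\operatorname{Im}w>0$, and*

$$\tilde m=(1-a)|w_1|^2,\qquad\tilde\ell=(1-a)|w_2|^2,\qquad\operatorname{Re}(w_1+w_2)=\frac x{1-a}.\tag{5}$$

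*Proof.* The imaginary parts agree because $g_2-g_1$ is real. Taking imaginary parts in (3) and dividing by their common value gives the first two identities, and hence $a<1$. By (4), $x\operatorname{Im}w_1=(1-a)\operatorname{Im}w$. Since $\operatorname{Im}w=\operatorname{Im}w_1\operatorname{Re}(w_1+w_2)$, the remaining claims follow. ∎

### I.3 The cost and position of a singular direction

**Lemma 4 (Marginal cost).** *Let $r/d\to\rho$ and $r'/d\to\rho'\ge\rho$. If $k\le r\le r'$, or if $\|M\|$ is bounded, then*

$$\mathcal D_{r'}(M)-\mathcal D_r(M)\to\int_Jh\,d\mu,\qquad h(x)=x^2\,\frac{1-3a(x)}{1-a(x)},$$

*where $J=\{x:1-\rho'<\mu[0,x]<1-\rho\}$.*

*Proof.* Retaining the $j$-th direction changes the squared error by

$$s_j^2-2s_ju_j^\top Mv_j=2s_ju_j^\top Gv_j-s_j^2 .$$

Let $\chi$ be smooth with compact support in $(0,\infty)$. Gaussian integration by parts and the divergence formula for spectral functions [15] give

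$$\frac1d\,\mathbb E\sum_j\chi(s_j)s_ju_j^\top Gv_j=\frac1{d^2}\,\mathbb E\Big[\sum_j(s\chi)'(s_j)+|d_x-d_y|\sum_j\chi(s_j)+\sum_{i\ne j}\frac{s_i^2\chi(s_i)-s_j^2\chi(s_j)}{s_i^2-s_j^2}\Big].$$

The first sum contributes $O(1/d)$. The kernel in the last sum is bounded, continuous, and vanishes at infinity. By Lemma 2, the limit is

$$\int\chi(x)\big(\beta-1+2x\operatorname{Re}g_1\big)d\mu=\int\chi(x)\,x\operatorname{Re}(g_1+g_2)\,d\mu .$$

Under either hypothesis, the relevant $s_j$ are at most $\|G\|+O(1)$, so each summand is $O(1+\|G\|^2)$. Since $\mu$ has no atoms, we may let $\chi\to\mathbf 1_J$ in $L^1(\mu)$. This proves the claim with

$$h=2x\operatorname{Re}(g_1+g_2)-x^2,\tag{6}$$

which equals the stated expression by (5). ∎

A direction therefore hurts when $a<1/3$ and helps when $a>1/3$. We next express its position in the spectrum in the same variables. At a bulk point, let

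$$\varphi_i=\arg w_i,\qquad\varphi=\varphi_1+\varphi_2=\arg w\in(0,\pi),\qquad\gamma(\theta)=\pi-\arg(w-\theta^2).$$

The triangle with vertices $0,\theta^2,w$ has angle $\varphi$ at $0$ and angle $\gamma$ at $\theta^2$. Hence

$$\sin\gamma=P\sin\varphi,\qquad T:=\frac{\theta^2|w|}{|\theta^2-w|^2}=P(\cos\gamma+P\cos\varphi),\qquad\int T\,d\nu=a|w|.\tag{7}$$

These identities also hold at $\theta=0$. Put $\psi(t)=t-\sin t\cos t$, so that $\psi'(t)=2\sin^2t$.

**Lemma 5 (Counting formula).** *At a bulk point,*

$$\pi\big(\mu(x,\infty)-\kappa'\big)=\tilde m\,\psi(\varphi_1)+\tilde\ell\,\psi(\varphi_2)-\int\big(\psi(\gamma)+P^2\psi(\varphi)\big)d\nu.\tag{8}$$

*Proof.* Taking arguments in $(0,2\pi)$, consider the two functions on $\mathbb C^+$

$$m\log w_1+\ell\log w_2+\int\log\frac{w-\theta^2}{1+\theta^2}\,d\nu+g_1g_2,\qquad(\beta-1)\log z+\int\log\frac{z^2-s^2}{1+s^2}\,d\mu .$$

By (3), both have derivative $g_1+g_2$. Their imaginary parts agree on the imaginary axis, and therefore everywhere. Letting $z\to x$ gives

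$$\pi\big(\mu(x,\infty)-\kappa'\big)=m\varphi_1+\ell\varphi_2-\int\gamma\,d\nu+\operatorname{Im}(g_1g_2).\tag{9}$$

Now $\operatorname{Im}(g_1g_2)=\operatorname{Im}w-2x\operatorname{Im}w_1=a\operatorname{Im}w-(1-a)\operatorname{Im}w$. By (7) and Lemma 3, respectively,

$$a\operatorname{Im}w=\int\big(\sin\gamma\cos\gamma+P^2\sin\varphi\cos\varphi\big)d\nu,$$

$$(1-a)\operatorname{Im}w=\tilde m\sin\varphi_1\cos\varphi_1+\tilde\ell\sin\varphi_2\cos\varphi_2 .$$

Substitute these into (9), together with $m\varphi_1+\ell\varphi_2=\tilde m\varphi_1+\tilde\ell\varphi_2-\varphi\int P^2d\nu$. ∎

## II Excess risk below the threshold

**Lemma 6 (Main inequality).** *Suppose $\kappa\le\kappa_c(\beta)$. At every bulk point with $\mu(x,\infty)\ge\kappa'$,*

$$2|w|(1-3a)\ge\kappa_c(\beta)-\kappa .$$

*Proof.* Set

$$\alpha=\frac{|w_1|}{|w_1|+|w_2|},\qquad\tau=\alpha(1-\alpha),\qquad\omega=(1-a)|w|.$$

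By (5), $\tilde m=\alpha^2\omega/\tau$ and $\tilde\ell=(1-\alpha)^2\omega/\tau$. Thus $(1-\alpha)\tilde m+\alpha\tilde\ell=\omega$, that is,

$$\int P^2d\nu=\omega-(1-\alpha)m-\alpha\ell.\tag{10}$$

**Bounding the positive terms of (8).** For $t\in[0,\varphi]$, define

$$t_1=\arg\big(\alpha+(1-\alpha)e^{it}\big),\qquad t_2=\arg\big(1-\alpha+\alpha e^{it}\big),\qquad q(t)=1-2\tau(1-\cos t).$$

Then $t_1+t_2=t$ and

$$\alpha^2\sin^2t_1=(1-\alpha)^2\sin^2t_2=\tau^2\sin^2t/q(t).$$

At $t=\varphi$ we have $t_i=\varphi_i$, because $\overline{w_1}+w_2$ is real and positive. Differentiating $\alpha^2\psi(t_1)+(1-\alpha)^2\psi(t_2)$ in $t$, and using that $q$ decreases, gives

$$\tilde m\psi(\varphi_1)+\tilde\ell\psi(\varphi_2)=\omega\tau\int_0^\varphi\frac{2\sin^2t}{q(t)}\,dt\le\frac{\omega\tau\,\psi(\varphi)}{q(\varphi)}.\tag{11}$$

**Bounding the negative terms of (8).** On $[0,\pi]$,

$$\tfrac13(1+2\cos t)\,\psi(t)\le\tfrac23\sin^3t\le\psi(t).$$

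Indeed, both differences vanish at zero, and their derivatives are $\frac23\sin t\,(t-\sin t)\ge0$ and $2\sin^2t\,(1-\cos t)\ge0$.

Write $c=\cos\varphi$ and $e=\max\{0,(1+2c)/3\}$. By (7),

$$\psi(\gamma)\ge\tfrac23P^3\sin^3\varphi\ge eP^3\psi(\varphi).$$

The left side of (8) is nonnegative by assumption. Combining this with (11),

$$\omega\ge\Big(\frac1\tau-2(1-c)\Big)\int(P^2+eP^3)\,d\nu.\tag{12}$$

**A pointwise inequality.** Since $\cos\gamma\le1-\frac12\sin^2\gamma$, (7) gives $T\le P+cP^2-\frac12(1-c^2)P^3$. Therefore

$$\begin{aligned}
&4T-P^2-\Big(\frac1\tau-2(1-c)\Big)(P^2+eP^3)\\
&\quad\le\Big(4P-\frac{P^2}\tau\Big)+(1+2c)P^2-\frac{eP^3}\tau-2(1-c)(1+c-e)P^3\\
&\quad\le\Big(4P-\frac{P^2}\tau\Big)+e\Big(3P^2-\frac{P^3}\tau\Big)\\
&\quad\le4\tau+4\tau^2 .
\end{aligned}$$

The second inequality uses $1+2c\le3e$ and $e\le1+c$. For the last, both brackets are maximized over $P\ge0$ at $P=2\tau$, and $0\le e\le1$.

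Integrate against $\nu$ and apply (7), (10) and (12):

$$4a|w|-2\omega+(1-\alpha)m+\alpha\ell\le4\tau(1+\tau)\kappa .$$

Since $2\omega-4a|w|=2|w|(1-3a)$, we obtain from (1)

$$2|w|(1-3a)\ge1-\alpha+\alpha\beta-(1+2\tau)^2\kappa\ge(1+2\tau)^2(\kappa_c-\kappa)\ge\kappa_c-\kappa.\qquad∎$$

**Proof of Theorem 1.** By Lemma 1, it suffices to show that

$$\liminf_{d\to\infty}\ \inf_{\operatorname{rank}M\le k}\big(\mathcal D_{r'}(M)-\mathcal D_r(M)\big)>0.\tag{13}$$

Choose matrices approaching this lower limit, and pass to a subsequence as in App. I.2. By Lemma 4, the limit is $\int_Jh\,d\mu$, where $\mu(J)=\rho'-\rho>0$. On $J$ we have $\mu[0,x]<1-\rho\le m$, so $\mu(x,\infty)>\kappa'$. Lemma 6 gives $h>0$ at every bulk point of $J$, which proves (13). ∎

**Proof of Proposition 2.** Let $\xi$ be the noise matrix. Here $\widehat\Delta_r=\operatorname{trunc}_r(\Delta^\star X+\xi)X^\dagger$, so

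$$\|\widehat\Delta_r-\Delta^\star\|_F^2=\|\Delta^\star(I-XX^\dagger)\|_F^2+\big\|\big(\operatorname{trunc}_r(\Delta^\star X+\xi)-\Delta^\star X\big)X^\dagger\big\|_F^2 .$$

The first term does not depend on $r$. In the second, $d_xX^\dagger X^{\dagger\top}=d_x(X^\top X)^{-1}\to I$, as in Lemma 1. Apply (13) conditionally on $X$, with $M=\Delta^\star X/(\sigma\sqrt d)$. ∎

## III Excess risk for separated shifts

From now on the strengths are bounded, so $\kappa'=\kappa$. By Lemmas 1 and 4, $\beta\mathcal E_r/\mathcal E_{\rm FFT}$ converges, as $r/d\to\rho$, to the continuous function

$$\mathcal D(\rho)=\beta-\int_{\{x:\ \mu(x,\infty)>\rho\}}h\,d\mu .$$

**Lemma 7.** *Let $w\in(0,\theta_{\min}^2)$ satisfy (2), and define positive numbers $x,w_1,w_2$ by (4). These are the boundary values at $x$ of the functions in Lemma 2. Moreover, $x\notin\operatorname{supp}\mu$, $\mu(x,\infty)=\kappa$, and*

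$$w_1'(x)=\frac{1-a+\tilde\ell/w_2^2}{(1-a)^2-\tilde m\tilde\ell/w^2}>0,\qquad w_2'(x)=\frac{1-a+\tilde m/w_1^2}{(1-a)^2-\tilde m\tilde\ell/w^2}>0.\tag{14}$$

*Proof.* Condition (2) says that $(1-a)w>\sqrt{\tilde m\tilde\ell}$, and it implies $y>0$. Linearizing (3) gives

$$(1-a)w_2'-\tilde mw_1'/w_1^2=1,\qquad(1-a)w_1'-\tilde\ell w_2'/w_2^2=1.$$

The implicit function theorem yields a real-analytic solution near $x$ with derivatives (14). Its continuation lies in $(\mathbb C^+)^2$ for $z\in\mathbb C^+$ near $x$, so by uniqueness it is the solution of Lemma 2. Hence the density vanishes near $x$. The limit (9) also holds at this point, and every term on its right side is zero. ∎

**Proof of Proposition 1.** Let $x_0$ be the point from Lemma 7, and put $\lambda=z^2$. The function $f=2g_1g_2-zg_1$ is analytic in $\lambda$ off the squared support, and is $O(|\lambda|^{-1/2})$ near zero. On the real axis, $\operatorname{Im}(g_1g_2)=\operatorname{Im}g_1\operatorname{Re}(g_1+g_2)$. Thus (6) gives

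$$\beta-\mathcal D(\kappa)=-\frac1\pi\int_0^{x_0^2}\operatorname{Im}f(\lambda+i0)\,d\lambda=\frac1{2\pi i}\oint_{|\lambda|=x_0^2}f\,d\lambda .$$

By (4), $f=2w-3y+\lambda-2m-\ell$.

We now change variables to $w$. For nonreal $\lambda$, $w$ is nonreal. Indeed, a real product of two points of $\mathbb C^+$ is negative, and (4) would then make $\lambda$ real. By (14), $\operatorname{Im}w$ has the sign of $\operatorname{Im}\lambda$. The image of the circle therefore meets the real axis only at $w(x_0)\in(0,\theta_{\min}^2)$ and at $w(ix_0)<0$. It winds once around zero and around no $\theta^2$. Integration by parts gives

$$\beta-\mathcal D(\kappa)=\frac1{2\pi i}\oint\frac{(y+m)(y+\ell)}w\,(3y'-2)\,dw=m\ell\Big(1-3\int\theta^{-2}d\nu\Big),$$

because $y(0)=0$ and $y'(0)=1-\int\theta^{-2}d\nu$. ∎

For a flat shift, $\nu=\kappa\delta_\theta$. With $w=\theta^2p/(1+p)$, condition (2) becomes $\theta^2>\Theta(p)$, where

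$$\Theta(p)=\Big(1+\frac1p\Big)\omega(p)+\kappa(1+p)^2,\qquad\omega(p)=\sqrt{(m+\kappa p^2)(\ell+\kappa p^2)}.\tag{15}$$

**Proof of Corollary 1.** Part 1 is Theorem 1 with $r=k$ and $r'=d$. For part 2, Proposition 1 shows that it suffices to find $p$ and $\theta$ with $\Theta(p)<\theta^2<3\kappa$.

At $\kappa=1$, formula (15) tends to $1+\sqrt{\beta-1}<3$ as $p\downarrow0$. Fix a small $p$ and use continuity in $\kappa$. For $\beta=1$, we have $\Theta(1/4)=5(1-\kappa)+15\kappa/8$, which is below $3\kappa$ exactly when $\kappa>40/49$. ∎

## IV Excess risk above the threshold

We now prove Theorem 2.

### IV.1 A larger rank beats the true rank

For $p>0$, let

$$\tilde m=m+\kappa p^2,\qquad\tilde\ell=\ell+\kappa p^2,\qquad\alpha=\frac{\sqrt{\tilde m}}{\sqrt{\tilde m}+\sqrt{\tilde\ell}},\qquad\tau=\alpha(1-\alpha).$$

Differentiating (15) gives $\Theta'(p)=-\omega/p^2+\kappa(1+p)/\tau$. This is negative exactly when

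$$\kappa(1+p)\Big(p/\sqrt{\tilde m}+p/\sqrt{\tilde\ell}\Big)^2<1 .$$

The left side increases from $0$ to $\infty$. Hence $\Theta$ decreases up to a unique minimizer $p_c$. At $p=p_c$ we have $\tau\omega=\kappa p^2(1+p)$, and so

$$\frac m\kappa=p^2\Big(\frac{1+p}{(1-\alpha)^2}-1\Big),\qquad\frac\ell\kappa=p^2\Big(\frac{1+p}{\alpha^2}-1\Big).\tag{16}$$

We claim that $p_c<2\tau$. For fixed $\alpha$, the right sides of (16) increase in $p$. If $p_c\ge2\tau$, substituting $p=2\tau$ gives

$$m\ge\kappa F(\alpha),\qquad\ell\ge\kappa F(1-\alpha),\qquad F(\alpha)=4\alpha^3(4-3\alpha).$$

For $t\in[0,1]$, the function $\alpha\mapsto(1-t)F(\alpha)+tF(1-\alpha)$ has derivative $48\alpha(1-\alpha)(\alpha-t)$. Its minimum is attained at $\alpha=t$ and equals $(1+2t(1-t))^2-1$. Consequently

$$1-t+t\beta=(1-t)m+t\ell+\kappa\ge\kappa\big(1+2t(1-t)\big)^2\qquad\text{for all }t\in[0,1].$$

This contradicts $\kappa>\kappa_c$ and proves the claim.

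It follows that $\omega(p_c)<2\kappa p_c(1+p_c)$. By continuity, we can choose $p_*<p_c$ with

$$\omega(p_*)<2\kappa p_*(1+p_*),\qquad\text{and we set }\theta^2=\Theta(p_*).\tag{17}$$

Every $p\in(p_*,p_c]$ satisfies $\Theta(p)<\theta^2$. By Lemma 7, these values parametrize an interval outside the support of $\mu$, on which $\mu(x,\infty)=\kappa$. Let $x_*>0$ be its left endpoint, corresponding to $p_*$.

As $x\downarrow x_*$, the derivatives (14) diverge. Thus $g_1$ is not analytic at $x_*$, so $x_*\in\operatorname{supp}\mu$. At this point, (17) gives

$$a(x_*)=\frac{\kappa p_*(1+p_*)}{\omega(p_*)+\kappa p_*(1+p_*)}>\frac13 .$$

By continuity, $a>1/3$ on some interval $(x_*-\delta,x_*)$. This interval has mass $\eta>0$, and Lemma 4 gives $\mathcal D(\kappa+\eta)<\mathcal D(\kappa)$. This proves the first claim.

### IV.2 The optimal rank for square layers

Let $\beta=1$ and $\kappa>4/9$. Then $w_1=w_2$, $\tau=1/4$ and $\omega(p)=m+\kappa p^2$. Put $p_1=\kappa^{-1/2}-1\in(0,1/2)$. Substitution gives $\Theta(p_1)=3$ and $\Theta'(p_1)<0$, and the inequality in (17) holds exactly when $p_*>p_1$.

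Fix $p_0\in(p_1,\min\{p_c,1\})$ and take $p_*\in(p_1,p_0)$. As $p_*\downarrow p_1$, we have $\theta^2\uparrow3$. We show that, for $p_*$ close enough to $p_1$, the point $\kappa$ minimizes $\mathcal D$ on $[0,\kappa]$.

**Above the gap, $P>p_0$.** Let $x_0$ be the gap point corresponding to $p_0$. The function $P(x)=|w|/|\theta^2-w|$ is continuous on $(0,\infty)$, since (4) excludes $w=\theta^2$. It is increasing at $x_0$ by (14).

At a bulk point, (5) and (7) give $|w|=\omega(P)+\kappa T\le\omega(P)+\kappa P(1+P)$. The triangle inequality then yields

$$\theta^2\le|w|(1+1/P)\le\Theta(P),$$

so $P\ne p_0$. At a point of zero density, $w=w_1^2\ge0$. There, $P=p_0<1$ forces $w=\theta^2p_0/(1+p_0)$, and hence $x=x_0$. Therefore $P>p_0$ for all $x>x_0$.

**Harmful directions above the gap lie at the top of the spectrum.** At bulk points and at $x_*$,

$$\frac a{(1-a)^2}=\frac{\kappa\theta^2P^2}{(m+\kappa P^2)^2}.$$

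Hence $a>1/3$ exactly when $P$ lies in an interval $(P_-,P_+)$, which contains $p_*$. As $\theta^2\to3$, solving the quadratic gives $P_+\to2+p_1$.

Consider a bulk point $x>x_0$ with $a\le1/3$. Then $P\ge P_+$. The sides of the triangle $0,\theta^2,w$ are in the ratio

$$|\theta^2-w|:|w|:\theta^2=1:P:\theta\sqrt{a/\kappa},\qquad\text{where }\theta\sqrt{a/\kappa}\le1+p_1.$$

As $\theta^2\uparrow3$, the triangle inequality forces $P\to2+p_1$, $\gamma\to\pi$ and $\varphi\to0$, uniformly over such points. By (8), $\mu(x,\infty)\to0$ uniformly over them.

**Conclusion.** Take $p_*$ close enough to $p_1$ that all these points satisfy $\mu(x,\infty)<1/9$, that $(\kappa-1/9)\theta^2>1$, and that $\theta^2>3\kappa$. Then:

- $\mathcal D$ decreases on $[1/9,\kappa]$, by Lemma 4.
- $\mathcal D(\rho)\ge(\kappa-\rho)\theta^2>1$ for $\rho\le1/9$, by Eckart–Young.
- $\mathcal D(\kappa)<1$, by Proposition 1.

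Thus $\kappa$ minimizes $\mathcal D$ on $[0,\kappa]$, while App. IV.1 gives a strictly smaller value beyond $\kappa$. Since $\mathcal D$ is continuous and the risks converge along every sequence $r/d\to\rho$, every optimal rank is at least $k+cd$ for some $c>0$ and all large $d$. ∎
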